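# Cutting Planes Do Not Polynomially Simulate General Branching on CNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branching on 0-1 variables can be removed from the usual branch-and-cut proofs of infeasibility at no cost in length. We show that this fails for general disjunctions, even when every constraint is a clause with at most nine literals. For sufficiently large $k\le\log n/\log\log n$, we give an infeasible system of $O(kn^3)$ such clauses with a branch-and-bound proof of length $O(2^kn^3)$. That proof uses $k$ general disjunctions, whose coefficients have $O(n)$ bits. Every proof which uses 0-1 branching, Gomory-Chvátal cuts, split cuts and the semidefinite cuts of Lovász and Schrijver has length $n^{\Omega(k)}$. The exponent is tight up to a constant factor, and the bound persists if a small constant multiple of $k$ general branchings is allowed on each path. In particular, the propositional proof system Cutting Planes does not polynomially simulate Stabbing Planes.

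**Key words.** Cutting planes, branch-and-cut proofs, general disjunctions, proof complexity.

## 1 Introduction

A branch-and-cut proof that a 0-1 program is infeasible has two ingredients, branching and cutting. If one branches only on variables, the first is redundant. Results of Chvátal (1973) turn such branch-and-bound proofs into Gomory-Chvátal (G-C) cutting-plane proofs. Dash (2002, Lemma 5.7) removed branching, with no increase in length, from proofs that also contain G-C, lift-and-project and $N_0$-cuts. This allowed him to extend the exponential lower bound of Pudlák (1997) to branch-and-cut.

It is natural to ask for a similar result when one branches on a *general disjunction*, $\pi^Tz\le\pi_0$ or $\pi^Tz\ge\pi_0+1$, with $\pi$ and $\pi_0$ integral. Beame et al. (2018) studied these proofs under the name Stabbing Planes. They showed that general branching polynomially simulates G-C proofs, and Basu et al. (2022) extended this to split cuts.

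Beame et al. conjectured that the converse fails, and proposed the Tseitin formulas as an example. Dadush and Tiwari (2020) then found quasi-polynomial G-C proofs of those formulas. Fleming et al. (2021) gave a quasi-polynomial simulation of all branching proofs of CNF formulas with quasi-polynomially bounded coefficients, and left the general simulation question open. Gläser and Pfetsch (2024) showed that interpolation, the classical source of lower bounds for cuts, gives lower bounds for general branching as well.

We prove that no polynomial simulation exists. There are CNF formulas with $n^{3+o(1)}$ clauses which have general branching proofs of length $n^{3+o(1)}$, and which require cutting-plane proofs of length
$$n^{\Omega(\log n/\log\log n)}.$$
The lower bound covers all the cuts considered by Dash. It also covers semantic cuts (Filmus, Hrubeš and Lauria 2016), and cuts with sum-of-squares certificates of any fixed degree over the current inequalities. It allows a limited amount of general branching too, and so yields a hierarchy in the number of nested general disjunctions.

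The separation is superpolynomial, not exponential. The input coefficients lie in $\{0,\pm1\}$, but those of the disjunctions are exponentially large. Sheshadri (2026) has proved exponential lower bounds for semantic and degree-two semidefinite cuts. Our bounds are smaller, and their interest is that the formulas are easy for branching.

Our formulas replace each variable of a parity contradiction by a bit selected by a pointer, as in the lifting theorem of Garg et al. (2018). We also require all bits beyond the pointer to vanish. One general disjunction can then read the selected bit, much as a comparison solves the augmented index problem (Miltersen et al. 1998). We show that, for suitable random pointers, a single inequality is very unlikely to read many selected bits.

Hirsch and Sluch (2026) also choose scales after seeing a proof, in a system without the bounds $z_i\le1$. Inside the 0-1 cube an inequality may weight the bits arbitrarily, and most of our work deals with this freedom.

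Section 2 describes the cuts and collects known tools. Section 3 defines the proofs and the formulas. Section 4 contains the main technical result, on ties between maxima of linear functions. The lower bound is proved in Section 5, and Section 6 lists open questions. Logarithms are to base 2, and $n$ is always sufficiently large.

## 2 Classes of Cuts and Some Tools

Let $P=\{z\in R^N\mid L_i(z)\ge0 \text{ for all } i\}$, where the $L_i$ are affine and the system includes $0\le z\le1$. For $r\ge2$, a linear inequality $L\ge0$ is a *cut of order $r$* for $P$ if one of the following holds.

(a) There are $r$ inequalities valid for $P$ such that every 0-1 point satisfying them satisfies $L\ge0$.

(b) On $\{0,1\}^N$, $L$ is a sum of terms $g^2L_{i_1}\cdots L_{i_m}$, where $0\le m\le r$ and $g$ is a polynomial of degree at most $r$.

By Farkas' lemma, every inequality valid for $P$ has type (b). The lift-and-project cuts and the $N_0$-, $N$- and $N_+$-cuts of Lovász and Schrijver (1991) have type (b) with $r=2$.

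If $L\ge0$ is a split cut for the disjunction $(\pi,\pi_0)$, then for some $\mu,\mu'\ge0$ both
$$L+\mu(\pi^Tz-\pi_0)\ge0\quad\text{and}\quad L+\mu'(\pi_0+1-\pi^Tz)\ge0$$
are valid for $P$. Hence split cuts, and in particular G-C cuts, have type (a) with $r=2$.

A *threshold set* is a set $\{z\in\{0,1\}^N\mid a^Tz>\theta\}$. The next lemma is standard (see Muroga 1971). It implies that $a$ and $\theta$ can be taken integral, with entries at most $(N+1)^{N+1}$ in absolute value.

**Lemma 2.1** *For $\beta\in R^m$ and an integer $K\ge1$, there is $\beta'\in Z^m$ with $\|\beta'\|_\infty\le(mK)^m$ such that $v^T\beta'$ and $v^T\beta$ have the same sign for all $v\in Z^m$ with $\|v\|_\infty\le K$.*

**Proof:** For these $v$, impose $v^Tu\ge1$ if $v^T\beta>0$, and $v^Tu=0$ if $v^T\beta=0$. The resulting polyhedron contains a multiple of $\beta$ and no line. Take a vertex and clear denominators by Cramer's rule. □

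**Theorem 2.2** *(Grigoriev 2001, Schoenebeck 2008). There is $\alpha\in(0,1]$ such that, for every large $k$, there are an unsatisfiable 3-CNF formula $\Phi_k$ with $k$ variables and $O(k)$ clauses, and a linear functional $\tilde E$ on the real functions on $\{0,1\}^k$, with the following properties:*

*(i) $\tilde E[1]=1$;*

*(ii) $\tilde E[g^2]\ge0$ whenever $\deg g\le\alpha k$;*

*(iii) $\tilde E[1_C]=0$ if $C$ is the set of assignments falsifying a given clause.*

We use three inequalities for a uniformly random 0-1 vector $x$. The first is Hoeffding's:
$$\Pr\big[|g^Tx-E\,g^Tx|>\tau\|g\|_2\big]\le2e^{-2\tau^2}.\tag{1}$$
The second follows from Erdős (1945). If $K$ entries of $g$ have absolute value at least $\tau$, and $I$ is a half-open interval of length $\tau$, then
$$\Pr[g^Tx\in I]\le(K+1)^{-1/2}.\tag{2}$$
The third is a case of Rudelson and Vershynin (2013, Corollary 2.4). There is $c_0>0$ such that, for every orthogonal projection $\Pi$ of rank $d$ and every point $x_0$,
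$$\Pr\big[\|\Pi(x-x_0)\|_2^2<d/16\big]\le2^{1-c_0d}.\tag{3}$$

## 3 Branch-and-Cut Proofs and the Formulas

A *branch-and-cut proof of infeasibility* is a binary tree. Each node inherits the inequalities of its parent, or the input system in the case of the root, and adds a sequence of cuts. Each cut is derived from the inequalities present before it. An internal node then chooses a disjunction and passes one side to each child. The system at each leaf must have no real solution.

The *length* of the proof is the number of cuts plus the number of internal nodes. A disjunction $z_i\le0$ or $z_i\ge1$ is a *0-1 branching*. The *general depth* is the largest number of other branchings on a path from the root to a leaf.

We now define the system $\mathcal S_{n,k}$, for $k\le\log n/\log\log n$. For each $j\in[k]$ it has 0-1 variables $x_{j,1},\ldots,x_{j,2n}$ and $y_{j,1},\ldots,y_{j,2n+1}$, so $N=k(4n+1)$. The first constraints are
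$$y_{j,1}\ge1,\quad y_{j,2n+1}\le0,\quad y_{j,i+1}\le y_{j,i},\quad x_{j,i}\le y_{j,i}\qquad(i\in[2n]).\tag{4}$$
Thus $y_j$ encodes a *pointer* $s_j\in[2n]$, the position of its last 1, and $x_j$ vanishes beyond $s_j$.

Suppose a clause of $\Phi_k$ forbids the values $\beta_1,\beta_2,\beta_3$ on the variables $j_1,j_2,j_3$. For all $i_1,i_2,i_3\in[2n]$, include the clause which forbids
$$y_{j_a,i_a}=1,\quad y_{j_a,i_a+1}=0,\quad x_{j_a,i_a}=\beta_a\qquad(a=1,2,3).\tag{5}$$
As usual, a clause is the inequality stating that its literals sum to at least 1. The system has $O(kn^3)$ clauses, each with at most nine literals. It says that the bits $x_{j,s_j}$ satisfy $\Phi_k$, so it is infeasible.

**Proposition 3.1** *$\mathcal S_{n,k}$ has a proof without cuts of general depth $k$ and length at most $2^k(4n)^3$, with coefficients of $O(n)$ bits. It also has a proof of length at most $(4n)^k$ which uses only 0-1 branching.*

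**Proof:** For any $j$, a tree of 0-1 branchings with $4n$ leaves determines $s_j$ and $x_{j,s_j}$. Doing this for all $j$ gives the second proof.

For the first, let
$$\varphi_j=\sum_{i=1}^{2n}2^{i-1}(2x_{j,i}-y_{j,i}).$$
Once $y_j$ is fixed, every real solution of (4) has $\varphi_j=\sum_{i\le s_j}2^ix_{j,i}-2^{s_j}+1$. This is at least 1 if $x_{j,s_j}=1$, and at most $-1$ if $x_{j,s_j}=0$.

Branch on $\varphi_j\le0$ or $\varphi_j\ge1$ for every $j$. Each of the $2^k$ outcomes, read as an assignment, falsifies a clause of $\Phi_k$. Determine the three pointers and selected bits of that clause by 0-1 branching. Either a selected bit contradicts the branch taken on its $\varphi_j$, or a clause (5) is violated. □

To handle general branching in the lower bound, we slice the cube. A *layer* $\Lambda$ is an affine function with integer coefficients. We write $\Lambda^<$, $\Lambda^=$ and $\Lambda^\le$ for the sets of 0-1 points where it is negative, zero and nonpositive. A *sweep* for a disjunction is a sequence of layers $\Lambda_1,\ldots,\Lambda_m$ such that each $\Lambda_a^=$ lies on one side of the disjunction and
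$$\Lambda_1^<=\emptyset,\qquad\Lambda_{a+1}^<\subseteq\Lambda_a^\le,\qquad\Lambda_m^\le=\{0,1\}^N.$$
A 0-1 branching has the sweep $z_i,\ z_i-1$. The scaling in the next proof is familiar from Eisenbrand and Schulz (1999) and Hansen and Podolskii (2010).

**Lemma 3.2** *Every disjunction on the variables of $\mathcal S_{n,k}$ has a sweep with at most $n^4$ layers.*

**Proof:** By Lemma 2.1, one side of the disjunction meets $\{0,1\}^N$ in a set $\{a^Tz>\theta\}$ with integer data bounded by $2^{n^2}$. Put $\Delta_i=\lfloor a/2^i\rfloor^Tz-\lfloor\theta/2^i\rfloor$. On the cube,
$$|\Delta_i-\Delta_0/2^i|\le N,\qquad|\Delta_i-2\Delta_{i+1}|\le3N,\qquad|\Delta_{n^2}|\le N+1.$$
List the layers $\Delta_i-v$ as follows, with $v$ increasing for each $i$:

1. $i=n^2,\ldots,1$ and $-5N\le v\le-N-1$;
2. $i=0$ and $-5N\le v\le5N$;
3. $i=1,\ldots,n^2$ and $N+1\le v\le5N$.

The first estimate puts each zero set on one side. The second gives the inclusions where $i$ changes, and the third gives the conditions at the two ends. There are $O(n^2N)$ layers. □

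## 4 Ties Between Maxima of Linear Functions

A *fork* in $\{0,1\}^n$ is a triple $(s,G^0,G^1)$, where $s\in[n]$ and $G^\beta$ is a nonempty set of 0-1 points with $x_s=\beta$ and $x_i=0$ for $i>s$. The fork *ties* a vector $c$ if
$$\max_{x\in G^0}c^Tx=\max_{x\in G^1}c^Tx.$$
Put $\ell=\lceil\log^4n\rceil$.

**Theorem 4.1** *There is $\gamma_0>0$ with the following property. Let $c_1,\ldots,c_R\in Z^n$ satisfy $\|c_t\|_1\le2^\ell$, where $\log R\le\gamma_0\log^2n/\log\log n$. Then there is a random fork which ties each $c_t$ with probability at least $1-n^{-1/25}$, and in which $s$ takes no value with probability above $n^{-1/2}$.*

A few vectors can be tied by the pigeonhole principle, using two points on which all of them agree. Here there may be far more vectors than coordinates. We therefore arrange that each vector is maximized at a point where preserving a few other vectors suffices to preserve it.

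Set
$$m=\lceil\log n\rceil,\qquad q=\ell^{24},\qquad Q=\ell^{100}.$$
Let $D$ be the largest integer with $Q^{12D}\le n$, and let $M=Q^D$. Then $D=\Theta(\log n/\log\log n)$ and $M=n^{1/12-o(1)}$. We choose $\gamma_0$ so that $R\le M^{D/10}$. Note that $mD\le\ell$ and $R\le2^\ell$.

Vectors indexed by a subset of $[n]$ are extended by zeros. For $J\subseteq[n]$ and $W\subseteq[R]$, let $\mathrm{dist}_J(t,W)$ be the Euclidean distance from $c_t|_J$ to the span of the vectors $c_u|_J$, $u\in W$.

A *$W$-copy* of $x\in\{0,1\}^J$ is a uniformly random $x'\in\{0,1\}^J$ with $c_u^Tx'=c_u^Tx$ for all $u\in W$. If $x$ is uniform, then $x'$ is uniform and $x'-x$ has a symmetric distribution. For such a pair, let $\omega_J(t)$ be the least power of two $\omega\in[2^{-\ell},2^\ell]$ with
$$\Pr\big[|c_t^T(x'-x)|>\omega\big]\le\ell^{-2}.\tag{6}$$
This number depends on $W$, and has $2\ell+1$ possible values.

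**Lemma 4.2** *If $|W|\le w$, where $w\ge1$, there is $V\subseteq[R]$ with $|V|\le2\ell^3w$ such that $\mathrm{dist}_J(t,V)\le\ell^2\omega_J(t)$ for every $t$.*

**Proof:** Put $a_t=c_t|_J/\omega_J(t)$. Repeatedly select a vector $a_t$ at distance more than $\ell^2$ from the span of those already selected. It suffices to bound the number $j$ of selections.

By (6) and Markov's inequality, with probability at least $1/2$ all but $2j/\ell^2$ of the selected vectors satisfy $|a_t^T(x'-x)|\le1$. There are at most $2^{\eta j}$ possible sets of exceptions, where $\eta=O(\ell^{-2}\log\ell)$. So some $j'\ge j/2$ selected vectors form the rows of a matrix $A$ with
$$\Pr\big[\|A(x'-x)\|_\infty\le1\big]\ge2^{-1-\eta j}.\tag{7}$$

Let $\rho=\max_{x_0}\Pr[\|A(x-x_0)\|_\infty\le1]$. The values $c_u^Tx$, $u\in W$, divide the cube into at most $2^{(\ell+1)w}$ cells. Each cell contributes at most $\rho$ to the probability in (7).

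The singular values of $A$ have product at least $\ell^{2j'}$, by the selection rule, and each is at most $2^{3\ell}$. If $d$ of them are at least $\ell$, then $\ell^{2j'}\le2^{3\ell d}\ell^{j'}$, so $d\ge j'/\ell$. Let $\Pi$ project onto the corresponding right singular vectors. Then $\|Av\|_\infty\le1$ implies
$$\|\Pi v\|_2^2\le j'/\ell^2<d/16.$$
By (3), $\rho\le2^{1-c_0j/(2\ell)}$. Therefore
$$c_0j/(2\ell)\le(\ell+1)w+2+\eta j.$$
As $\eta=o(1/\ell)$, we get $j=O(\ell^2w)$. □

A *block* is an interval of coordinates. A *guide* for a block $b$ is a nonempty finite family of 0-1 points $p$, supported before $b$, each with a set $W(p)\subseteq[R]$ of size at most $M^2$. Let $\mathrm{loss}_t(p)$ be the maximum of $c_t$ over the family, minus $c_t^Tp$. The guide *serves* $t$ if
$$2\ell\,\mathrm{dist}_b(t,W(p))<\max\{1,\mathrm{loss}_t(p)\}\quad\text{for every }p.\tag{8}$$

**Proposition 4.3** *Fix a list of $M^2$ disjoint blocks in increasing order. Each block $b$ of the list has a random guide, supported on earlier blocks of the list, such that the following holds. For every $t$, and all but at most $M^{3/2}$ blocks $b$, the guide for $b$ serves $t$ with probability at least $4^{-D}/2$.*

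**Proof:** Regard the blocks as the leaves of an ordered $Q$-ary tree of height $2D$. Identify each vertex with the union of the blocks below it. We construct a guide from $b$ and a set $A=\{a_1<\cdots<a_D\}\subseteq[2D]$. In the final guide, $A$ is uniformly random.

*Construction.* There are $D$ stages, acting on states $(p,T,W)$. Initially the only state is $(0,[R],\emptyset)$. At stage $\nu$, consider the ancestor of $b$ at depth $a_\nu-1$. Call its $Q$ children *parts*, and let $J$ be the part containing $b$. Draw a fresh uniform 0-1 vector $x$ on the parts, common to all states. Treat each state as follows.

1. Let $Y_t$ list the $Q$ values of $c_t^Tx$ on the separate parts, and put $Y_W=(Y_u)_{u\in W}$. If $T\ne\emptyset$, add at most $M$ indices to $W$ so that the conditional mutual informations satisfy
$$\frac1{|T|^2}\sum_{t,u\in T}I(Y_t;Y_u\mid Y_W)\le\frac{Q(\ell+1)}M.\tag{9}$$
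The choice depends only on $T$, $W$ and the list of parts.

2. On each part, independently, draw a $W$-copy $x'$ of $x$. Give each part preceding $J$ an independent uniform label in $[m]$. Let $U_i(t)$ be the sum of $c_t^T(x'-x)$ over the parts labelled $i$.

3. Take $V$ from Lemma 4.2, applied to $J$ and $W$. Replace the state by the $2^m$ states $(p_\epsilon,T_\epsilon,W\cup V)$, $\epsilon\in\{0,1\}^m$. On parts labelled $i$, the point $p_\epsilon$ equals $x$ if $\epsilon_i=0$ and $x'$ if $\epsilon_i=1$. Elsewhere it equals $p$. The set $T_\epsilon$ consists of the $t\in T$ with $(2\epsilon_i-1)U_i(t)>0$ for every $i$.

The final states form the guide. After $\nu$ stages we have $|W|\le\ell^{4\nu}M\le M^2$.

Step 1 is the conditioning argument of Raghavendra and Tan (2012). Choose $t,u_1,\ldots,u_M$ independently and uniformly from $T$. By the chain rule,
$$\sum_{i=1}^MI(Y_t;Y_{u_i}\mid Y_W,Y_{u_1},\ldots,Y_{u_{i-1}})\le H(Y_t)\le Q(\ell+1).$$
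Averaging gives an $i$ and a choice of $u_1,\ldots,u_{i-1}$ for which (9) holds.

*The sets $T$ become empty.* Given $Y_W$, the vectors $x$ and $x'$ are independent and identically distributed, and different parts are independent. Hence, given also the labels, $U_1(t),\ldots,U_m(t)$ are independent and symmetric.

If the pairs $(Y_t(x),Y_t(x'))$ and $(Y_u(x),Y_u(x'))$ were conditionally independent, $t$ and $u$ would therefore enter a common $T_\epsilon$ with probability at most $2^{-m}$. The conditional mutual information of these pairs is $2I(Y_t;Y_u\mid Y_W)$. Pinsker's inequality and (9) give
$$E\sum_\epsilon|T_\epsilon|^2\le\Big(2^{-m}+\sqrt{Q(\ell+1)/M}\Big)|T|^2\le M^{-1/3}|T|^2.$$
So some final state has $T\ne\emptyset$ with probability at most $R^2M^{-D/3}=o(1)$.

*Following one index.* Fix $t$ and start at the initial state. At each stage let $\omega=\omega_J(t)$, computed with the set $W$ from Step 1. If $\omega=2^{-\ell}$, stop with success. Otherwise, if
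$$|U_i(t)|>4\ell^3\omega\quad\text{for every }i,\tag{10}$$
move to the new state whose set contains $t$. Declare failure if (10) does not hold, or if a final state is reached.

Consider a state on this path. On $J$ we can write $c_t$ as a combination of the vectors indexed by $V$, plus a vector $g$ with $\|g\|_2\le\ell^2\omega$. The vectors indexed by $V$ take the same values on the restrictions to $J$ of all final points descending from the state.

Given $b$ and the history through this stage, each of these at most $2^\ell$ points is uniform on the labelled parts of later stages, and zero on the rest of $J$. By (1), with probability $1-o(1)$, at every state on the path any two such points satisfy
$$\big|c_t^T(p|_J-p'|_J)\big|\le2\ell^3\omega.\tag{11}$$

Success and (11) imply (8). Indeed, if the ancestry of a final point $p$ leaves the path at a stage where (10) holds, then
$$\mathrm{loss}_t(p)>2\ell^3\omega\ge2\ell\,\mathrm{dist}_b(t,W(p)).$$
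Every other final point descends from the state where we stopped. For it, the left side of (8) is at most $2\ell^32^{-\ell}<1$.

*The probability of success.* Call a set $Z$ of leaves *$A$-thick* if it contains all leaves of a subtree of height $2D$ in which each vertex of depth $a-1$ has $q$ children for $a\in A$, and one child otherwise. Suppose $Z$ is $A$-thick, and choose $b$ by a uniform random descent in this subtree.

At stage $\nu$, the values $\omega_{J'}(t)$ for all parts $J'$ are determined before $J$ is chosen among its $q$ possibilities. At most $(2\ell+1)\ell^{18}$ parts are preceded by fewer than $\ell^{18}$ parts with the same value. So $J$ is such a part with probability at most $3\ell^{-5}$.

Suppose it is not, and $\omega>2^{-\ell}$. Fix $i$. By the minimality in (6), each of $\ell^{18}$ earlier parts independently contributes to $U_i(t)$ a term of absolute value above $\omega/2$, with probability at least $\ell^{-2}/m\ge\ell^{-3}$. The number $K$ of such terms satisfies $E[1/(K+1)]\le\ell^{-15}$. Given the labels and absolute values, the signs are independent and uniform. By (2),
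$$\Pr\big[|U_i(t)|\le4\ell^3\omega\big]\le(8\ell^3+1)\,\ell^{-15/2}.$$
Summing over the $m$ labels and $D$ stages, the total probability of failure is $o(1)$. Hence, for some $b\in Z$, the guide built from $b$ and $A$ serves $t$ with probability at least $1/2$.

*Counting exceptional blocks.* Let $Z$ now consist of the blocks for which no $A$ achieves probability $1/2$. Then $Z$ is not $A$-thick for any $A$ of size $D$, and hence not for any larger $A$. For any set of leaves in a $Q$-ary tree of height $d$,
$$|Z|\le\sum_{A\subseteq[d]\,:\,Z\text{ is }A\text{-thick}}Q^{|A|}q^{d-|A|}.$$
This follows by induction, adding the inequalities for the children of the root. A set of depths which occurs for fewer than $q$ children is paid for by the factor $q$. A set which occurs for at least $q$ children can be enlarged by depth 1, and is paid for by the factor $Q$.

Thus $|Z|\le(2q)^{2D}Q^D\le M^{3/2}$. There are at most $4^D$ choices of $A$, and the proposition follows. □

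**Proof of Theorem 4.1:** Divide the first $M^{12}$ coordinates into blocks of length $M^5$. Divide these blocks into $M^2$ groups of $M^5$ consecutive blocks. Choose a block $b$ uniformly, and $s\in b$ uniformly. As $M^{12}\ge\sqrt n$, the condition on $s$ holds.

Given $b$, repeat the following independently $K=4^{D+1}\ell\le M$ times. Form a list from $b$ and one random block of every other group, and draw the guide for $b$ from Proposition 4.3. With probability at least $1-K^2M^{-3}\ge1-1/M$, the lists share no block other than $b$.

Fix $t$. In one repetition, $b$ is exceptional for $t$ with probability at most $M^{-1/2}$. By Markov's inequality, for all but a fraction $2M^{-1/2}$ of the blocks $b$, this conditional probability is at most $1/2$. For such $b$, each guide serves $t$ with probability at least $4^{-D-1}$. So some guide does, except with probability $e^{-\ell}$.

For each $u\in[R]$, take a point maximizing $c_u$ in each guide. Let $p_u$ be the sum of these points and $W_u$ the union of their sets, so that $|W_u|\le M^3$.

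Draw a fresh uniform $x\in\{0,1\}^b$. For each $u$, draw $\ell$ independent $W_u$-copies of $x$, conditioned to agree with $x$ beyond $s$. If one of them differs from $x$ at $s$, call the first such copy $x^u$.

The values $Y=(c_u^Tx)_{u\in W_t}$ have entropy at most $M^4$. Therefore
$$\sum_{i\in b}H(x_i\mid x_{>i},Y)\ge M^5-M^4.$$
The binary entropy of $1/4$ is below $5/6$. Hence, except with probability $6/M$, the conditional probability of $x_s=1$ lies in $[1/4,3/4]$. So $x^t$ exists except with probability $6/M+(3/4)^\ell$.

Every copy is marginally uniform. By (1), except with probability $4R\ell e^{-2\ell^2}$, all existing $x^u$ satisfy
$$|c_t^T(x^u-x)|\le2\ell\,\mathrm{dist}_b(t,W_u).\tag{12}$$

Let $G^{x_s}$ consist of the points $p_u+x$, and $G^{1-x_s}$ of the existing points $p_u+x^u$. All these points agree beyond $s$, so we may set those coordinates to zero without affecting ties. If the lists overlap outside $b$, or the second set is empty, use any fork with this $s$.

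Suppose that none of the failures above occurs for $t$. By (8), (12) and integrality, $|c_t^T(x^u-x)|$ is at most the loss of the point chosen for $u$ in a guide serving $t$. This loss is at most $c_t^Tp_t-c_t^Tp_u$, and is zero when $u=t$. Hence, before the last coordinates are set to zero, both maxima equal $c_t^T(p_t+x)$. The total failure probability is at most $3M^{-1/2}\le n^{-1/25}$. □

## 5 Bounds for Branch-and-Cut Proofs

A *restriction* of $\mathcal S_{n,k}$ is a choice of a fork $(s_j,X_j^0,X_j^1)$ in $\{0,1\}^{2n}$ for each $j\in[k]$. For $\sigma\in\{0,1\}^k$, let $X(\sigma)$ be the set of points in which, for every $j$, $y_j$ encodes $s_j$ and $x_j\in X_j^{\sigma_j}$. The *shadow* of a set $H$ of 0-1 points is
$$\{\sigma\mid X(\sigma)\cap H\ne\emptyset\}.$$
Taking shadows preserves inclusions and unions.

**Proposition 5.1** *There is $\gamma_1>0$ such that the following holds for $200\le w\le k\le\log n/\log\log n$. For any family of at most $n^{\gamma_1w}$ threshold sets, there is a restriction under which each shadow depends on at most $w$ coordinates.*

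**Proof:** Take $\gamma_1=\min\{\gamma_0/2,1/50\}$. Write a set of the family as
$$H=\Big\{\sum_ja_j^Tx_j+a_0^Ty>\theta\Big\},$$
with the integer data given by Lemma 2.1. Then $\|a_j\|_1<2^{n^2}$. For each $j$ and each scale $\lambda\in\{2^0,\ldots,2^{n^2-1}\}$, put $\bar a=\lfloor4na_j/\lambda\rfloor$. For 0-1 vectors $x$,
$$0\le a_j^Tx-\frac\lambda{4n}\bar a^Tx<\frac\lambda2.\tag{13}$$

We use a dichotomy from inverse Littlewood-Offord theory (see Tao and Vu 2009). Scan the entries of $\bar a$ in order, selecting each entry that is not a $\{0,\pm1\}$-combination of those already selected. The selected entries have distinct subset sums. Let $K=\lceil\log^2n\rceil$, and let $s^*$ be the position of the $K$th selection, or $\infty$ if there is none.

Each entry before $s^*$ is a $\{0,\pm1\}$-combination of fewer than $K$ fixed numbers. Replace these numbers using Lemma 2.1, with coefficient bound $2n$. This gives an integer vector $c$, supported before $s^*$, which orders the 0-1 points supported there exactly as $\bar a$ does. Also $\|c\|_1\le(2nK)^{K+1}\le2^\ell$. Both $c$ and $s^*$ depend on $(H,\lambda,j)$.

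Now choose the forks, independently for each $j$. Form $B_j$ by taking one random element of each pair $\{2i-1,2i\}$. Apply Theorem 4.1 on the coordinates $B_j$ to the at most $n^{\gamma_1w+2}$ vectors $c$ belonging to $j$. This gives $(s_j,G_j^0,G_j^1)$. Let $\zeta_j$ be uniformly random 0-1 on the coordinates outside $B_j$ that precede $s_j$, and zero elsewhere. Put $X_j^\beta=G_j^\beta+\zeta_j$.

Let $\mu_j(\beta)$ be the maximum of $a_j$ on $X_j^\beta$. The shadow of $H$ is the set where
$$F(\sigma)=\sum_j\mu_j(\sigma_j)+a_0^Ty-\theta$$
is positive. Suppose it depends on more than $w$ coordinates. Choose $\lambda$ so that the least gap $|\mu_j(1)-\mu_j(0)|$ among these coordinates lies in $[\lambda,2\lambda)$. Then $|F(\sigma)|<2\lambda$ for some $\sigma$.

If $s_j<s^*$ and $c$ is tied, then $\bar a$ is tied, and by (13) the gap at $j$ is below $\lambda$. So one of two events occurs for $(H,\lambda)$:

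(i) for some $j$ and $\sigma$, we have $s_j>s^*$ and $|F(\sigma)|<2\lambda$;

(ii) for at least $w$ indices $j$, either $s_j=s^*$ or $c$ is not tied.

For (i), fix $j$ and $\sigma$, and condition on everything except $\zeta_j$. The event confines $a_j^T\zeta_j$ to an interval of length $4\lambda$. By (13), it confines $\bar a^T\zeta_j$ to at most $19n$ values. Each value has probability at most $2^{-K'}$, where $K'$ counts those of the first $K$ selected positions that lie outside $B_j$. Since $E[2^{-K'}]\le(3/4)^K$, event (i) has probability at most
$$19nk2^k(3/4)^K\le n^{-w}.$$

By independence, event (ii) has probability at most $2^k(2n^{-1/25})^w\le n^{1-w/25}$. The sum over all $H$ and $\lambda$ is at most $2n^{3-w/50}<1$. □

Fix $r\ge2$, put $w=\lfloor\alpha k/(3r)\rfloor$, and assume $w\ge200$. A subset $\Sigma$ of $\{0,1\}^k$ is *null* if it depends on at most $w$ coordinates and $\tilde E[1_\Sigma]=0$.

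**Lemma 5.2** *Suppose that a set $C\subseteq\{0,1\}^k$ and some null sets $\Sigma_i$ all depend only on coordinates in $J$, where $|J|\le(r+2)w$. Let $f_1,\ldots,f_m$, with $0\le m\le r$, be affine functions which are nonnegative on $C\setminus\bigcup_i\Sigma_i$. If $\deg g\le r$, then*
$$\tilde E[1_C\,g^2f_1\cdots f_m]\ge0.$$
*In particular, if $C\subseteq\bigcup_i\Sigma_i$, then $\tilde E[1_C]=0$.*

**Proof:** Write each $f_a$ as a function of the coordinates in $J$, plus functions of single coordinates outside $J$, each with minimum zero. The first summand is nonnegative on $C\setminus\bigcup_i\Sigma_i$. Expanding the product gives terms $g^2F$, where $F$ depends on $J$ and at most $r$ further coordinates, and is nonnegative outside $\bigcup_i\Sigma_i$.

For large $K$, the function $F+K\sum_i1_{\Sigma_i}$ is nonnegative, so it is the square of a polynomial of degree at most $|J|+r$. Since $|J|+2r\le\alpha k$, its product with $g^2$ has nonnegative value under $\tilde E$. By the Cauchy-Schwarz inequality, $\tilde E[1_{\Sigma_i}g^2]=0$. Hence $\tilde E[g^2F]\ge0$.

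For the last statement, take $g=1$ and $f_1=\pm1$. □

We can now prove the main result.

**Theorem 5.3** *There are constants $\gamma>0$ and $k_0$ such that the following holds for large $n$. Let $r\ge2$ and $k_0r\le k\le\log n/\log\log n$. Every branch-and-cut proof of infeasibility of $\mathcal S_{n,k}$ with cuts of order $r$ and general depth at most $\gamma k/r$ has length at least $n^{\gamma k/r}$.*

**Proof:** Consider a proof of length $S$ and general depth $h$. Insert the premises of each cut of type (a) as cuts of type (b), and end each leaf with the cut $-1\ge0$.

We assign layers to the nodes. The root receives the zero function. Suppose a node has a layer $\Lambda$, and its disjunction has the sweep $\Lambda_1,\ldots,\Lambda_m$. For large $K$, the layers $\Gamma_a=K\Lambda+\Lambda_a$ satisfy $\Gamma_a^==\Lambda^=\cap\Lambda_a^=$ and
$$\Gamma_1^<=\Lambda^<,\qquad\Gamma_{a+1}^<\subseteq\Gamma_a^\le,\qquad\Gamma_m^\le=\Lambda^\le.\tag{14}$$
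Give $\Gamma_a$ to a child whose side contains $\Lambda_a^=$. By Lemma 3.2, each node receives at most $n^{4h}$ layers. The zero set of each satisfies all branching inequalities of the node.

For every layer $\Lambda$ of a node, and every cut $L\ge0$ added at that node, take the sets
$$\Lambda^<,\qquad\Lambda^\le,\qquad H(\Lambda,L)=\Lambda^<\cup\{z\in\Lambda^=\mid L(z)<0\}.$$
They are threshold sets, the last being $\{K\Lambda+L<0\}$ for large $K$. There are at most $(r+6)(S+1)n^{4h}$ of them. We claim that
$$(r+6)(S+1)n^{4h}>n^{\gamma_1w}.\tag{15}$$
Since $w\ge\alpha k/(4r)$, this proves the theorem with $\gamma=\gamma_1\alpha/24$ and $k_0$ large.

Suppose (15) fails, and apply Proposition 5.1 to these sets. Call a set *negligible* if its shadow is null. An inequality is *covered* on $\Lambda$ if the points of $\Lambda^=$ violating it lie in one negligible set.

The input inequalities are covered on every layer. Indeed, (4) and the bounds hold on every $X(\sigma)$. The points violating a clause (5) have a shadow which is empty or is the falsifying set of a clause of $\Phi_k$. Branching inequalities are covered on the layers of their nodes. An inequality covered on $\Lambda$ stays covered on each $\Gamma_a$.

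We prove the following by induction from the leaves: *if $\Lambda$ is a layer of a node, $\Lambda^<$ is negligible, and the inequalities present on entering the node are covered on $\Lambda$, then $\Lambda^\le$ is negligible.*

We first show, for the cuts $L\ge0$ of the node in order, that $H=H(\Lambda,L)$ is negligible. Each cut is then covered when later cuts use it.

If the cut has type (a), then $H$ lies in the union of $\Lambda^<$ and $r$ negligible sets. Lemma 5.2 shows that $H$ is negligible.

Suppose the cut has type (b) and $H$ is not negligible. Its shadow then contains a subcube $C$, defined by fixing at most $w$ coordinates, with $\tilde E[1_C]>0$. Write $H=\{a^Tz>\theta\}$. For each $j$ and $\beta$, choose a point of $X_j^\beta$ maximizing the part of $a$ belonging to $x_j$. These choices define a map $\sigma\mapsto z(\sigma)\in X(\sigma)$. The map is affine, and $z(\sigma)\in H$ for every $\sigma\in C$.

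If $\sigma\in C$ lies outside the shadow of $\Lambda^<$, then $z(\sigma)\in\Lambda^=$ and $L(z(\sigma))\le-\delta$, for a fixed $\delta>0$. Lemma 5.2 gives
$$\tilde E\big[1_C\,L(z(\sigma))\big]\le-\delta\,\tilde E[1_C]<0.$$
On the other hand, each premise $L_i\ge0$ is covered. So $L_i(z(\sigma))\ge0$ on $C$ outside the shadow of $\Lambda^<$ and one further null set. Substitute $z(\sigma)$ in the identity (b) and multiply by $1_C$. Lemma 5.2 applies to each term separately, and gives $\tilde E[1_C\,L(z(\sigma))]\ge0$. This contradiction shows that $H$ is negligible.

At a leaf, the last cut gives $H=\Lambda^\le$, as required. At an internal node, apply the induction hypothesis to $\Gamma_1,\ldots,\Gamma_m$ in turn. By (14) and Lemma 5.2, each application provides the hypothesis for the next, and the last shows that $\Lambda^\le$ is negligible.

At the root, $\Lambda^<=\emptyset$ and $\Lambda^\le=\{0,1\}^N$. Thus $\tilde E[1]=0$, contrary to Theorem 2.2. This proves (15). □

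By Proposition 3.1, the exponent in Theorem 5.3 is optimal up to a constant factor for fixed $r$. Taking $k=\lfloor\log n/\log\log n\rfloor$ gives the separation.

**Corollary 5.4** *There are unsatisfiable CNF formulas, with $n^{3+o(1)}$ clauses of at most nine literals, which have general branching proofs of length $n^{3+o(1)}$ and polynomial bit size. For every fixed $r$, their proofs by 0-1 branching and cuts of order $r$ have length $n^{\Omega(\log n/\log\log n)}$. In particular, Cutting Planes does not polynomially simulate Stabbing Planes, even when split cuts and $N_+$-cuts are added.*

Taking $k$ to be a large constant gives a hierarchy.

**Corollary 5.5** *For all constants $h$, $r$ and $C$ there is a constant $k$ such that $\mathcal S_{n,k}$ has proofs of general depth $k$ and length $O(n^3)$ without cuts, while for large $n$ its proofs of general depth $h$ with cuts of order $r$ have length at least $n^C$.*

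## 6 Some Open Questions

Our short proofs use disjunctions whose coefficients range over many scales.

**Question 6.1** *Do G-C proofs polynomially simulate branching proofs of CNF formulas when the coefficients of the disjunctions are polynomially bounded?*

The restriction $k\le\log n/\log\log n$ comes from Proposition 4.3, where each stage costs a polylogarithmic factor in the number of coordinates.

**Question 6.2** *Does Theorem 4.1 hold for $2^{n^\varepsilon}$ vectors, with failure probability $n^{-\varepsilon}$, for some $\varepsilon>0$?*

A positive answer would allow $k=\lfloor\log n\rfloor$, and would separate polynomial length from length $n^{\Omega(\log n)}$.
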